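# Which Control Barrier Functions Approximate Projected Dynamical Systems? An Exact Criterion for Analytic Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamics filtered through a *Control Barrier Function* (CBF) $h$ are known to converge to a *Projected Dynamical System* (PDS) as the gain $\alpha$ grows, provided that $\nabla h\neq0$ on the boundary of the constraint set. This excludes every set with a corner. We determine what happens without that hypothesis, for compact sets that are the closure of their interior and for interior initial conditions. For real-analytic $h$, convergence holds for all locally Lipschitz systems *if and only if* the asymptotic directions of $-\nabla\log h$ form the normal cone at every boundary point. As a consequence, there is a convex semialgebraic planar set with analytic boundary on which a rational CBF works, but every polynomial CBF fails. On the other hand, one product or determinant barrier approximates the PDS on any full-dimensional polytope or compact, strictly feasible spectrahedron, in closed form. With $k$ facets or a $k\times k$ pencil, the finite-horizon error is $O(k/\alpha)$, with no other dependence on the dimension or on the shape of the corners. For monotone systems, this bound is uniform in time.

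## I. Introduction

*Projected Dynamical Systems* (PDSs) keep a state inside a set $\mathcal S$ by replacing the nominal velocity with the closest tangent vector [3], [4]. They model constrained optimization flows and saturated controllers, and their right-hand side jumps at the boundary.

*Control Barrier Functions* (CBFs) enforce the same constraint through the inequality $\dot h\ge-\alpha h$, where $h$ is positive inside $\mathcal S$ and zero on its boundary [5]. Delimpaltadakis, Cortés and Heemels [1] proved that the resulting trajectories converge to those of the PDS as $\alpha\to\infty$. With a single barrier, the filtered vector field has an explicit formula, so no projection or optimization solver is needed.

The theorem of [1] requires $h$ to be *regular*, that is, $\nabla h\ne0$ on $\partial\mathcal S$. Boxes, simplices and most sets of semidefinite matrices have no such barrier. They do have natural *singular* ones, such as a product of slacks or a determinant, and the explicit formula still keeps their interior invariant. In this work, we ask: **for which barriers does that formula still converge to the PDS?** The question has content even on smooth sets, because the PDS depends only on $\mathcal S$, whereas the filter depends on all level sets of $h$.

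### Contributions

We call $h$ *consistent* if the convergence conclusion of [1] holds for every locally Lipschitz system and every interior initial condition. The set $\mathcal S$ is compact and equal to the closure of its interior.

1. We attach a cone $N_h(x)$ to each boundary point. Equality of $N_h$ with the normal cone implies consistency. For analytic $h$, it is also necessary (Thm. IV.1).
2. We exhibit a convex semialgebraic set with analytic boundary that has no consistent polynomial barrier. For its defining quartic, the filter sends an open set of initial conditions of a gradient flow to a non-optimal point, for every gain (Thm. IV.2).
3. We give explicit $O(1/\alpha)$ error bounds for a class of barriers that contains products of concave functions, determinants, quasiconcave polynomials, and nonconvex products under the Mangasarian–Fromovitz condition (Thm. IV.3, Prop. IV.2). On prox-regular sets, every consistent analytic barrier converges at some algebraic rate (Prop. IV.3).

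### Related work

The closest results are [1] and its precursor [2], which assume regularity and give no rate for trajectories. Corners can also be handled by one CBF constraint per inequality [6], [7]. This requires solving a quadratic program, and [6, Prop. 4.4] establishes convergence of the vector fields under a constraint qualification. Matrix CBFs [11] enforce semidefinite constraints by solving a semidefinite program. Anti-windup approximations [8] use the projection onto $\mathcal S$.

Singular barriers have been studied for *invariance*: [9] removes the regularity assumption from invariance theorems, and [10] composes barriers by products. These works do not consider the limit $\alpha\to\infty$. For regular barriers, equilibria of the filtered system and their stability are largely independent of the choice of $h$ [12]. Thm. IV.2 shows that a single singular point can change the long-term behavior.

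Several of our tools are borrowed. With $\gamma=0$, condition (B) below is the classical semiboundedness inequality for self-concordant barriers [13]. Obtaining first-order accuracy by bounding an integrated residual with an energy follows the analysis of the implicit Euler method in [14]. The auxiliary function we use for this is related to the regularized gap function of [15]. Our planar example is a variant of the classical bean quartic, and singular boundary points are known to obstruct sum-of-squares descriptions of convex sets [16].

## II. Preliminaries

### A. Notation

We write $x\cdot y$ and $\|x\|$ for the Euclidean inner product and norm, $d(x,\mathcal S)$ for the distance to $\mathcal S$, and $a_+=\max(a,0)$. The interior of $\mathcal S$ is $\Omega$.

### B. Variational Analysis

For closed $\mathcal S$, let $T_{\mathcal S}(x)$ be the tangent cone [17, Def. 6.1], and let
$$N_{\mathcal S}(x)=\{\eta:\ \eta\cdot\mu\le0\ \text{ for all }\mu\in T_{\mathcal S}(x)\}.$$
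This cone is closed and convex. The set $\mathcal S$ is *Clarke regular* if $N_{\mathcal S}$ has closed graph. Its tangent cones are then convex [17, Cor. 6.29–6.30].

A vector $\eta$ is a *proximal normal* at $x$ if, for some $c\geq0$, we have $\eta\cdot(y-x)\le c\|y-x\|^2$ for all $y\in\mathcal S$. Proximal normals belong to $N_{\mathcal S}(x)$. Conversely, each element of $N_{\mathcal S}(x)$ is a limit of proximal normals at points tending to $x$ [17, Ex. 6.18].

A Clarke regular set is *prox-regular* with constant $\gamma\ge0$ if
$$\eta\cdot(y-x)\le\gamma\|\eta\|\|y-x\|^2\qquad\text{for all }x,y\in\mathcal S,\ \eta\in N_{\mathcal S}(x).\tag{1}$$

### C. Analytic Geometry

We use three classical facts.

- **(F1)** The connected components of a semianalytic set are semianalytic and form a locally finite family [18, Cor. 2.7].
- **(F2)** If $A$ is semianalytic and $a\in\overline A$, there is a curve, analytic near $s=0$, that equals $a$ at $s=0$ and lies in $A$ for small $s>0$ [19].
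- **(F3)** Sets built from semialgebraic and bounded semianalytic sets by products, Boolean operations and projections are called *globally subanalytic*. If $\omega:(0,\infty)\to\mathbb R$ has such a graph and $\omega(0^+)=0$, then $\omega(s)=O(s^\theta)$ as $s\downarrow0$, for some $\theta>0$ [20].

## III. Background on Projected Dynamical Systems and Singular Barriers

The following assumptions are in force throughout.

**Assumption 1.** The set $\mathcal S\subset\mathbb R^n$ is nonempty and compact, and $\mathcal S=\overline\Omega$. The function $h$ is $C^1$ with locally Lipschitz gradient near $\mathcal S$, positive on $\Omega$, and zero on $\partial\mathcal S$.

We call any such $h$ a *barrier*. It is *analytic* if it is real-analytic on a neighborhood of $\mathcal S$.

**Assumption 2.** The map $F=(g,f):\mathbb R^m\times\mathbb R^n\to\mathbb R^m\times\mathbb R^n$ is locally Lipschitz.

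### A. Projected Dynamical Systems

As in [1], a plant state $\zeta$ is coupled with a constrained state $\xi$:
$$\dot\zeta=g(\zeta,\xi),\qquad \dot\xi\in\operatorname*{arg\,min}_{\mu\in T_{\mathcal S}(\xi)}\|\mu-f(\zeta,\xi)\|,\qquad \xi\in\mathcal S.\tag{2}$$
Solutions are absolutely continuous and satisfy (2) almost everywhere. If $\mathcal S$ is prox-regular, they exist, are unique [4], [1, Thm. III.1], and can be continued as long as they are bounded. In that case $T_{\mathcal S}(\xi)$ is a convex cone, so $f-\dot\xi\in N_{\mathcal S}(\xi)$ and $\|f-\dot\xi\|\le\|f\|$.

### B. CBF-based dynamics

For $\alpha>0$, the *CBF-based dynamics* are
$$\dot\zeta=g(\zeta,\xi),\qquad \dot\xi=v:=\operatorname*{arg\,min}_{\mu:\ \nabla h(\xi)\cdot\mu+\alpha h(\xi)\ge0}\|\mu-f(\zeta,\xi)\|.\tag{3}$$
On $\Omega$, put $p:=-\nabla h/h$. The constraint reads $p\cdot\mu\le\alpha$, so
$$v=f-r,\qquad r=\lambda p,\qquad \lambda=\frac{(p\cdot f-\alpha)_+}{\|p\|^2},\tag{4}$$
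with $\lambda=0$ where $p=0$. Since $p\cdot v=\alpha$ whenever $\lambda>0$,
$$r\cdot v=\alpha\lambda,\qquad \|f\|^2=\|v\|^2+2\alpha\lambda+\|r\|^2.\tag{5}$$

The vector field is locally Lipschitz on $\mathbb R^m\times\Omega$. Along its solutions,
$$h(\xi(t))\ge e^{-\alpha(t-s)}h(\xi(s))\qquad(t\ge s).\tag{6}$$
Hence $\xi$ never leaves $\Omega$, whether or not $h$ is regular. We denote the solution by $\phi_\alpha$.

**Remark 1.** The weighted norms $\|\cdot\|_P$ of [1] reduce to the Euclidean norm under $x\mapsto P^{1/2}x$. Condition (N) below is invariant under this change of variables, so it does not depend on $P$. ∎

## IV. The Barriers That Recover the PDS

This section first characterizes convergence and then quantifies it. Proofs are collected in Section VII.

### A. An exact criterion

**Definition IV.1.** A barrier $h$ is *consistent* if the following holds for every $m$, every $F$, every $T>0$ and every initial condition in $\mathbb R^m\times\Omega$. Whenever $\alpha_i\to\infty$ and the solutions $\phi_{\alpha_i}$ exist and are uniformly bounded on $[0,T]$, a subsequence converges uniformly to a solution of (2).

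In this terminology, [1, Thm. IV.1] shows that regular barriers are consistent. By (5), the multiplier $\lambda$ tends to zero as $\alpha$ grows. The corrections $r=\lambda p$ can therefore only accumulate in the following cone.

**Definition IV.2.** For $x\in\mathcal S$, let
$$N_h(x):=\Big\{\lim_{i\to\infty}t_i\,p(x_i):\ x_i\in\Omega,\ x_i\to x,\ t_i\ge0,\ t_i\to0\Big\}.$$

This is the horizon construction of variational analysis [17], applied to the gradient of $-\log h$. For $x\in\Omega$, we have $N_h(x)=\{0\}$.

**Proposition IV.1.** *The map $N_h$ has closed graph, and $N_{\mathcal S}(x)\subseteq N_h(x)$ for all $x\in\mathcal S$.*

A barrier thus produces every true normal direction. Our main result says that, for analytic barriers, consistency means that it produces no others.

**Theorem IV.1.** *Consider the condition*
$$N_h(x)=N_{\mathcal S}(x)\qquad\text{for all }x\in\partial\mathcal S.\tag{N}$$

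1. *If (N) holds, then $h$ is consistent and $\mathcal S$ is Clarke regular.*
2. *If $h$ is analytic and consistent, then (N) holds.*

In particular, a set that is not Clarke regular, such as a polygon with a reentrant corner, has no consistent analytic barrier.

**Remark 2.** Statement 2 is the delicate part. A spurious direction may occur only along a thin arc, and the input that keeps a trajectory on this arc depends on $\alpha$. Definition IV.1, however, fixes the system and the initial condition before $\alpha$ is chosen. We construct a plant that first measures $\alpha$ by approaching the boundary, and then generates the appropriate input. ∎

**Remark 3.** Suppose that $\mathcal S=\{h\ge0\}$ and that $h$ is a polynomial with rational coefficients. Then (N) is a first-order sentence over the reals, so consistency is decidable by the Tarski–Seidenberg theorem. ∎

The criterion reveals a limitation of polynomial barriers.

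**Theorem IV.2.** *There is a compact convex semialgebraic set $\mathcal S\subset\mathbb R^2$, bounded by a real-analytic curve through the origin, such that:*

1. *$\mathcal S$ has a regular, consistent barrier that is a rational function.*
2. *No polynomial barrier for $\mathcal S$ is consistent.*
3. *$\mathcal S=\{h_{\rm s}\ge0\}$ for a quartic barrier $h_{\rm s}$ with the following property. Let $\Phi(x)=x_1+2x_2$ and $f=-\nabla\Phi$. There is a nonempty open set of initial conditions from which (3) converges to the origin as $t\to\infty$, for every $\alpha>0$. Along every solution of (2), in contrast, $\Phi$ tends to $\min_{\mathcal S}\Phi<\Phi(0)$.*

### B. Error bounds for singular barriers

A quantitative form of (N) is the following: for some $\nu>0$ and $\gamma\ge0$,
$$p(x)\cdot(y-x)\le\nu+\gamma\|p(x)\|\|y-x\|^2\qquad\text{for all }x\in\Omega,\ y\in\mathcal S.\tag{B}$$

**Theorem IV.3.** *Let (B) hold. Then (N) holds and $\mathcal S$ is prox-regular with constant $\gamma$. Let $\alpha>0$, and let $\phi$ and $\phi_\alpha$ solve (2) and (3) from the same point of $\mathbb R^m\times\Omega$.*

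1. *Suppose that, on $[0,T]$, both solutions stay in a set on which $\|F\|\le M$ and $F$ is $L$-Lipschitz. Then*
$$\|\phi_\alpha(t)-\phi(t)\|\le\frac{2\nu M}{\alpha}\,e^{(2L+10\gamma M)t}\qquad(0\le t\le T).\tag{7}$$
2. *Suppose that $\mathcal S$ is convex, $h$ is $C^2$ on $\Omega$, and $h^{1/\nu}$ is concave on $\mathcal S$. Suppose also that $(F(a)-F(b))\cdot(a-b)\le\kappa\|a-b\|^2$ on $\mathbb R^m\times\mathcal S$, with $\kappa\ge0$. Then both solutions exist for all $t\geq0$, and*
$$\|\phi_\alpha(t)-\phi(t)\|\le\frac{\nu}{\alpha}\,\|F(\phi(0))\|\,e^{\kappa t}.\tag{8}$$

These bounds need no threshold on $\alpha$ and no lower bound on $\|\nabla h\|$. When $-F$ is monotone, (8) holds with $\kappa=0$ and is uniform in time.

**Proposition IV.2.** *A barrier satisfies (B) in each of the following cases.*

1. *$\mathcal S$ is convex and $h^{1/\nu}$ is concave on $\mathcal S$. Here $\gamma=0$. With $\nu=k$, this covers products of $k$ concave functions that are positive on $\Omega$, and determinants of affine symmetric $k\times k$ pencils that are positive definite on $\Omega$.*
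2. *$\mathcal S$ is convex and $h$ is a polynomial of degree $d$ that is quasiconcave on $\mathcal S$. Here $\gamma=0$ and $\nu=d^2$.*
3. *$h=h_1\cdots h_k$, where each $h_j:\mathbb R^n\to\mathbb R$ has locally Lipschitz gradient and is positive on $\Omega$, and $0\notin\operatorname{conv}\{\nabla h_j(x):h_j(x)=0\}$ for all $x\in\partial\mathcal S$.*

Regular barriers are the case $k=1$ of item 3. Even without (B), convergence on prox-regular sets is at least algebraic for analytic barriers.

**Proposition IV.3.** *Let $h$ be analytic and consistent, and let $\mathcal S$ be prox-regular. There is $\theta>0$, depending only on $h$ and $\mathcal S$, such that solutions as in Thm. IV.3, statement 1, satisfy*
$$\sup_{[0,T]}\|\phi_\alpha-\phi\|\le C\alpha^{-\theta},\qquad C=C(h,\mathcal S,L,M,T).$$

## V. Examples

### A. Integral control under a matrix inequality

Let $G(x)=G_0+\sum_jx_jG_j$ be a symmetric $k\times k$ pencil that is positive definite at some point, and suppose that $\mathcal S=\{x:G(x)\succeq0\}$ is compact. Diagonal pencils give polytopes, with degenerate vertices allowed. For $h=\det G$, formula (4) only requires
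$$p_j(x)=-\operatorname{tr}\big(G(x)^{-1}G_j\big).$$

Consider a passive plant $g=A\zeta+B\xi$, with $A+A^\top\preceq0$, and the integral controller $f=y_{\rm ref}-B^\top\zeta$. Then $-F$ is monotone. By (8), the filtered loop stays within $k\|F(\phi(0))\|/\alpha$ of the projected loop for all time, even if the plant is undamped.

### B. Sharpness on the simplex

On the standard simplex, take $h=x_1\cdots x_n(1-\sum_jx_j)$, so that $\nu=n+1$. Let $f=-(1,\dots,1)/\sqrt n$, and start on the diagonal. By symmetry, both solutions remain there. At distance $\varrho$ from the origin, $h$ is proportional to $\varrho^n(1-\sqrt n\,\varrho)$.

As $\alpha\to\infty$, the filter becomes active at $\varrho=(1+o(1))n/\alpha$, and from then on $h$ decays at rate $\alpha$. The PDS reaches the origin a time $\varrho$ later. At that moment, the error is
$$(1+o(1))\frac{n}{e\alpha},$$
while (8) gives $(n+1)/\alpha$. Thus the order $\nu/\alpha$ in Thm. IV.3 is optimal.

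## VI. Conclusion

For analytic barriers, the closed-form CBF filter recovers the PDS exactly when $N_h=N_{\mathcal S}$. This condition holds for the standard barriers of polytopes and spectrahedra, yet it fails for all polynomial barriers of some smooth convex sets.

Three limitations remain. First, the vector field (4) need not extend continuously to singular boundary points, and it can be very stiff near them. We therefore use interior initial conditions and make no claim about numerical cost. Second, necessity of (N) is proved only for analytic barriers. Third, we have not determined the best exponent in Prop. IV.3.

## VII. Technical Results and Proofs

### A. Proof of Prop. IV.1

The graph of $N_h$ is closed by a diagonal argument. It therefore suffices to show that every proximal normal $\eta$ at $x$ belongs to $N_h(x)$.

For large $c$, the function $\psi(y)=\eta\cdot(y-x)-c\|y-x\|^2$ satisfies $\psi(y)\le-\|y-x\|^2$ on $\mathcal S$. For $t>0$, let $x_t$ maximize $\psi+t\log h$ over $\Omega$. A maximizer exists because $\log h\to-\infty$ at the boundary. For every $y\in\Omega$,
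$$\psi(x_t)\ge\psi(y)+t\log\frac{h(y)}{\max_{\mathcal S}h}.$$
Let $t\downarrow0$ and then $y\to x$. This gives $\liminf\psi(x_t)\ge0$, so $x_t\to x$. Stationarity yields $t\,p(x_t)=\nabla\psi(x_t)\to\eta$. ∎

### B. Proof of Thm. IV.1

**Proof of statement 1.** By (N) and Prop. IV.1, $N_{\mathcal S}$ has closed graph, so $\mathcal S$ is Clarke regular.

Let $\phi_{\alpha_i}$ be as in Definition IV.1. By (5), these functions have a common Lipschitz constant, the corrections $r_i$ are uniformly bounded, and $\lambda_i\to0$ uniformly. Pass to a subsequence that converges uniformly to some $\phi=(\zeta,\xi)$. Then $\dot\zeta=g(\phi)$, and $r_i$ converges weakly in $L^2$ to $r:=f(\phi)-\dot\xi$.

For fixed $t$, every cluster point of $r_i(t)$ lies in $N_h(\xi(t))$. Hence $d\big(r_i(t),N_{\mathcal S}(\xi(t))\big)\to0$. By Mazur's lemma, suitable convex combinations of the tails of $(r_i)$ converge to $r$ almost everywhere. Since the normal cones are closed and convex, $r(t)\in N_{\mathcal S}(\xi(t))$ for almost all $t$.

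At almost all $t$, both $\dot\xi$ and $-\dot\xi$ belong to $T_{\mathcal S}(\xi)$, so $r\cdot\dot\xi=0$. For any $\mu\in T_{\mathcal S}(\xi)$, it follows that
$$\|f-\mu\|^2=\|r\|^2-2r\cdot\mu+\|\dot\xi-\mu\|^2\ge\|f-\dot\xi\|^2.$$
Thus $\phi$ solves (2). ∎

Statement 2 rests on two lemmas. The first holds a trajectory near a boundary point against any direction of $N_h$, using inputs that depend very weakly on $\alpha$.

**Lemma VII.1.** *Let $h$ be analytic, let $\bar x\in\partial\mathcal S$, and let $\eta\in N_h(\bar x)$ be a unit vector. There are $x_*\in\Omega$ and functions $w_\alpha:[0,2]\to\mathbb R^n$, defined for all large $\alpha\le\infty$, such that:*

1. *The $w_\alpha$ have a common Lipschitz constant, $w_\alpha(0)=0$, and $w_\infty(t)=(t-1)\eta$ on $[1,2]$.*
2. *$\sup_t\|w_\alpha(t)-w_\infty(t)\|=o(\alpha^{-j})$ for every $j$.*
3. *For finite $\alpha$, let $\xi_\alpha$ solve $\dot\xi=v$ from $x_*$, with $v$ given by (4) and $f=w_\alpha(t)$. Then $\xi_\alpha\to\bar x$ uniformly on $[1,2]$.*

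*Proof.* The set $\Omega$ is open and closed in $\{h>0\}$, so it is semianalytic by (F1). Hence
$$A=\big\{(x,u):\ x\in\Omega,\ \|u\|=1,\ \nabla h(x)=(u\cdot\nabla h(x))u,\ u\cdot\nabla h(x)<0\big\}$$
is semianalytic. It is the graph of $p/\|p\|$, so $(\bar x,\eta)\in\overline A$.

By (F2), there is an analytic curve $(c(s),u(s))$ that starts at $(\bar x,\eta)$ and lies in $A$ for small $s>0$. After an analytic reparametrization, $h(c(s))=s^k$ on some interval $[0,s_0]$, with an integer $k\ge1$. Put $x_*=c(s_0)$.

Let $\beta(t)=(1-t)^{-2}-1$ for $t<1$, and $\beta(t)=\infty$ for $t\ge1$. Define $\beta_\alpha=\min(\beta,\alpha/k)$ and
$$s_\alpha(t)=s_0\exp\Big(-\int_0^t\beta_\alpha\Big),\qquad w_\alpha(t)=\frac{d}{dt}c(s_\alpha(t))+(t-1)_+\,u(s_\alpha(t)).$$
Here $s_\infty(t)=s_0\exp\big(1+t-\tfrac1{1-t}\big)$ for $t<1$, and $s_\infty=0$ on $[1,2]$. This function is smooth. Each $s_\alpha$ has a Lipschitz derivative, and $\dot s_\alpha(0)=0$.

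Let $Q=\sqrt{1+\alpha/k}$, and take $\alpha$ so large that $Q\geq4$. On $[0,1-1/Q]$, we have $s_\alpha=s_\infty$. On $(1-1/Q,2]$, both functions and their first two derivatives are bounded by $CQ^4e^{-Q}$, with $C$ independent of $\alpha$. For $s_\alpha$, this holds because it decays at the constant rate $\alpha/k\le Q^2$ from a value at most $s_0e^{2-Q}$. For $s_\infty$, it holds because $R^4e^{-R}$ is decreasing in $R=1/(1-t)\ge Q$. Since $c$ and $u$ are smooth on $[0,s_0]$, items 1 and 2 follow.

Finally, let $\xi=c(s_\alpha)$, with $\alpha$ finite. Then
$$p(\xi)\cdot\dot\xi=-\frac{d}{dt}\log h(\xi)=k\beta_\alpha\le\alpha,$$
with equality for $t\ge1$. The difference $w_\alpha-\dot\xi$ is a nonnegative multiple of $p(\xi)$, and it vanishes for $t\le1$. These are the optimality conditions of the program in (3). Hence $\xi_\alpha=c(s_\alpha)$, which gives item 3. ∎

The second lemma stores the gain in a plant state and returns $\xi$ exactly to its starting point.

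**Lemma VII.2.** *Let $h$ be analytic and consistent, and let $x_*\in\Omega$. There is a locally Lipschitz system with plant state $(\vartheta,a,b)\in\mathbb R\times\mathbb R\times\mathbb R^n$, in which $\dot\vartheta=1$ and all other components of $F$ vanish for $\vartheta\ge4$, with the following properties. The solutions of (3) from $(0,0,0,x_*)$ are uniformly bounded on $[0,4]$. For some $c_0,j>0$ and all large $\alpha$, they satisfy*
$$\xi(4)=x_*,\qquad a_\alpha:=a(4)\ge c_0\alpha^{-j}.$$
*Moreover, $a_\alpha\to0$ as $\alpha\to\infty$.*

*Proof.* Let $y_*$ be a point of $\partial\mathcal S$ closest to $x_*$. The open ball $U$ with center $x_*$ and radius $\|y_*-x_*\|$ lies in $\Omega$. Let $\chi(t)=6\,(t(1-t))_+$, which has integral one, and write $\chi_i=\chi(\vartheta-i)$. Define
$$\begin{aligned}
f&=\chi_0\,(y_*-x_*)-\chi_2\,(\xi-x_*)-\tfrac\pi2\chi_3\,b,\\
\dot\vartheta&=1,\qquad \dot a=\chi_1\,h(\xi),\qquad \dot b=\tfrac\pi2\chi_3\,(\xi-x_*).
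\end{aligned}$$
In the equation for $a$, we use any Lipschitz extension of $h|_{\mathcal S}$. Uniform boundedness follows from $\xi\in\mathcal S$.

*The PDS has exactly one solution on $[0,3]$.* On $[0,1]$, its constrained component is
$$\xi^0(t)=x_*+(3t^2-2t^3)(y_*-x_*),$$
since this curve lies in $\Omega$ for $t<1$. On $[1,2]$, we have $f=0$, so $\xi^0=y_*$. On $[2,3]$, any minimizer in (2) is at least as close to $f$ as $0$ is, so $f\cdot\dot\xi^0\ge0$. Thus $\|\xi^0-x_*\|$ is nonincreasing, and $\xi^0$ stays in $\overline U$. There $f\in T_{\mathcal S}(\xi^0)$, so $\dot\xi^0=f$. In particular,
$$\xi^0(3)=x_*+e^{-1}(y_*-x_*)\in U.$$

*The stored value.* Consistency and uniqueness imply that $\xi_\alpha\to\xi^0$ uniformly on $[0,3]$. As $\xi_\alpha$ is constant on $[1,2]$, we get $a_\alpha=h(\xi_\alpha(1))\to0$.

By analyticity, $h(\xi^0(t))=(1-t)^j\ell(t)$ on $[0,1]$, with $j\geq1$ and $\ell$ analytic and positive. Hence $p(\xi^0)\cdot\dot\xi^0\le K/(1-t)$ on $[0,1)$, for some $K>0$. The filter is therefore inactive until time $1-K/\alpha$, and (6) gives
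$$a_\alpha\ge e^{-K}(K/\alpha)^j\min\ell.$$

*The return to $x_*$.* We have $b(3)=0$. Put $\delta=\xi_\alpha(3)-x_*$. The unfiltered solution on $[3,4]$ is
$$\xi=x_*+\delta\cos\varphi,\qquad b=\delta\sin\varphi,\qquad\varphi(t)=\frac\pi2\int_0^{t-3}\chi.$$
For large $\alpha$, this $\xi$ stays in a compact subset of $U$ that does not depend on $\alpha$. Thus $p\cdot f$ is uniformly bounded along it, and the filter is inactive for large $\alpha$. Since $\varphi(4)=\pi/2$, we obtain $\xi_\alpha(4)=x_*$. ∎

**Proof of statement 2.** Suppose that $h$ is analytic and consistent, and that (N) fails. By Prop. IV.1, there are $\bar x\in\partial\mathcal S$ and a unit vector $\eta\in N_h(\bar x)\setminus N_{\mathcal S}(\bar x)$. Apply Lemma VII.1, and then Lemma VII.2 with the resulting $x_*$.

The numbers $a_\alpha$ tend to zero at most polynomially fast, whereas $w_\alpha-w_\infty$ decays faster than any power. We can therefore choose $\alpha_i\to\infty$ such that $a_i:=a_{\alpha_i}$ satisfies
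$$a_{i+1}\le a_i/2,\qquad \sup_t\|w_{\alpha_i}(t)-w_\infty(t)\|\le a_i.$$

Set $W(a_i,t)=w_{\alpha_i}(t)$ and $W(0,t)=w_\infty(t)$, and interpolate linearly in $a$ between consecutive $a_i$. The slopes in $a$ are at most
$$\frac{a_i+a_{i+1}}{a_i-a_{i+1}}\le3,$$
so $W$ is Lipschitz on $[0,a_1]\times[0,2]$. Extend it to $\mathbb R^2$ by composing with the projection onto this rectangle. Then $W(a,t)=0$ for $t\le0$.

Add $W(a,\vartheta-4)$ to the field $f$ of Lemma VII.2. This gives one locally Lipschitz system with one initial condition, and its solutions are unchanged on $[0,4]$. With gain $\alpha_i$, the state $\xi$ restarts from $x_*$ at time $4$ and is driven by $w_{\alpha_i}(t-4)$. These solutions are uniformly bounded on $[0,6]$.

By Lemma VII.1, any uniform limit of them satisfies
$$\xi(t)=\bar x,\qquad a(t)=0,\qquad f=(t-5)\eta\qquad\text{for }t\in(5,6].$$
Since $\eta\notin N_{\mathcal S}(\bar x)$, some $\mu\in T_{\mathcal S}(\bar x)$ has $\eta\cdot\mu>0$. A small positive multiple of $\mu$ is strictly closer to $f$ than $0$ is. Hence $\dot\xi=0$ violates (2) throughout $(5,6)$, contradicting consistency. ∎

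### C. Proof of Thm. IV.2

Let $q=4x_1^2+x_2^2$. The function $x_1^4/q$, extended by zero at the origin, is homogeneous of degree two and smooth elsewhere. It therefore has a Lipschitz gradient. Fix $\varepsilon>0$ so small that $q+\varepsilon x_1^4/q$ is convex, and set
$$h_{\rm r}=x_2-q-\varepsilon\frac{x_1^4}{q},\qquad h_{\rm s}=q\,h_{\rm r}=x_2q-(q^2+\varepsilon x_1^4),\qquad\mathcal S=\{h_{\rm r}\ge0\}.$$

The set $\mathcal S$ is compact and convex, and it equals $\{h_{\rm s}\ge0\}$. The function $h_{\rm r}$ is concave with positive maximum, so it is a regular barrier. For a regular barrier, both cones in (N) equal the ray spanned by $-\nabla h$. Statement 1 now follows from Thm. IV.1.

The boundary is analytic away from the origin. Since $\nabla h_{\rm r}(0)=(0,1)$, it is a graph over $x_1$ near the origin, and $N_{\mathcal S}(0)=\{0\}\times(-\infty,0]$. For $x_1\ne0$, the substitution $x_2=x_1^2w$ turns $h_{\rm s}=0$ into
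$$w(4+x_1^2w^2)-(4+x_1^2w^2)^2-\varepsilon=0.$$
At $x_1=0$, this equation has a simple root in $w$. By the implicit function theorem, the boundary is analytic at the origin too.

**Statement 2.** The forms $x_2q$ and $q^2+\varepsilon x_1^4$ are coprime and have consecutive degrees. In any factorization of $h_{\rm s}$, one factor must be homogeneous, and it then divides both forms. Hence $h_{\rm s}$ is irreducible over $\mathbb C$.

A polynomial barrier $h$ has infinitely many zeros in common with $h_{\rm s}$, so $h_{\rm s}$ divides $h$ by Bézout's theorem. Let $H$ be the lowest-degree homogeneous part of $h$, of degree $d$. Then $x_2q$ divides $H$, so $\partial_1H\not\equiv0$. Choose $u$ with $u_2>0$ and $\partial_1H(u)\ne0$. For small $s>0$, we have $su\in\Omega$, and
$$t_s:=\frac{h(su)}{s^{d-1}}\to0,\qquad t_s\,p(su)=-\frac{\nabla h(su)}{s^{d-1}}\to-\nabla H(u).$$
Thus $-\nabla H(u)\in N_h(0)\setminus N_{\mathcal S}(0)$. By Thm. IV.1, $h$ is not consistent.

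**Statement 3.** For small $\delta>0$, let
$$\mathcal W=\{x\in\Omega:\ x_1>x_2,\ \Phi(x)<\delta\}.$$
This set is open and contains $(2s,s)$ for small $s>0$. On it, $0<\|x\|\le\Phi(x)$.

On the diagonal, $(\partial_1-\partial_2)h_{\rm s}(s,s)=s^2+O(s^3)$, which is positive for $0<s\le\delta$. The velocity $v$ is $(-1,-2)$ plus a nonnegative multiple of $\nabla h_{\rm s}$. Hence $v_1-v_2\ge1$ at these points. Also, $\dot\Phi=-f\cdot v\le-\|v\|^2$ by (5). Together with (6), this shows that $\mathcal W$ is forward invariant for every $\alpha$, and that $\int_0^\infty\|v\|^2\le\delta$.

Take $\delta$ so small that $\nabla h_{\rm r}(x)$ is not parallel to $f$ for $\|x\|\le\delta$. Fix $\alpha$, and suppose that $v(x^i)\to0$ for points $x^i\in\mathcal W$ with $x^i\to x\ne0$. We cannot have $x\in\Omega$, since there either $v=f$ or $p\cdot v=\alpha$. If $x\in\partial\mathcal S$, then $f$ is parallel to $\nabla h_{\rm s}(x)=q(x)\nabla h_{\rm r}(x)\neq0$, which is also impossible.

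So $\|v\|$ is bounded away from zero on $\mathcal W$ outside each neighborhood of the origin. Since $\xi$ is Lipschitz in time and $\|v\|^2$ is integrable, $\xi(t)\to0$.

Along (2), $\Phi$ is nonincreasing, and $\frac{d}{dt}\frac12\|\xi-x^\star\|^2\le\Phi(x^\star)-\Phi(\xi)$ for any minimizer $x^\star$. Hence $\Phi(\xi(t))\to\min_{\mathcal S}\Phi$. This minimum is negative because $f\notin N_{\mathcal S}(0)$. ∎

### D. Proof of Thm. IV.3

Multiply (B) at $x_i$ by $t_i$ and pass to the limit. This gives the inequality in (1) for all $\eta\in N_h(x)$, so every such $\eta$ is a proximal normal. Prop. IV.1 and Thm. IV.1 now give (N) and prox-regularity.

Let $\xi$ and $\xi^0$ be the constrained components of $\phi_\alpha$ and $\phi$. Put $\Delta=\phi_\alpha-\phi$ and $r^0=f(\phi)-\dot\xi^0\in N_{\mathcal S}(\xi^0)$. Almost everywhere,
$$\frac12\frac{d}{dt}\|\Delta\|^2=\Delta\cdot\big(F(\phi_\alpha)-F(\phi)\big)+r\cdot(\xi^0-\xi)+r^0\cdot(\xi-\xi^0).\tag{9}$$
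With $\tau=\nu/\alpha$, conditions (B) and (5) give
$$r\cdot(y-\xi)\le\tau\,r\cdot v+\gamma\|r\|\|y-\xi\|^2\qquad(y\in\mathcal S).\tag{10}$$

**Proof of statement 1.** By (1), (9) and (10),
$$\frac{d}{dt}\|\Delta\|^2\le2(L+2\gamma M)\|\Delta\|^2+2\tau\,r\cdot v.\tag{11}$$
We show that the integral of $r\cdot v\geq0$ is $O(\tau)$.

Write $f$ for $f(\phi_\alpha(t))$. By (5), $\|\dot\phi_\alpha\|\le M$, so $\|\dot f\|\le LM$. Put $\sigma=2\tau$ and
$$D(t)=\tfrac12\,d(\xi+\sigma f,\mathcal S)^2\in[0,\sigma^2M^2/2].$$
This function is Lipschitz. Fix a time at which $D$ and $f$ are differentiable, and let $y=\xi+\sigma w$ be a point of $\mathcal S$ closest to $\xi+\sigma f$. Then $\|f-w\|\le M$, $\|w\|\le2M$, and $f-w\in N_{\mathcal S}(y)$.

With $y$ frozen, the function $\frac12\|\xi+\sigma f-y\|^2$ majorizes $D$ and touches it at this time. Therefore
$$\dot D=\sigma(f-w)\cdot(v+\sigma\dot f).$$
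Since $r=f-v$, we have the identity
$$(f-w)\cdot v=r\cdot v+\|v-w\|^2+(f-w)\cdot w-r\cdot w.$$
Applying (1) at $y$, and (10), gives
$$(f-w)\cdot w\ge-4\gamma\sigma M^3,\qquad r\cdot w\le\tfrac12\,r\cdot v+4\gamma\sigma M^3.$$
Hence $\dot D/\sigma\ge\frac12r\cdot v-\sigma M^2(L+8\gamma M)$. Integrating,
$$\int_0^tr\cdot v\le2\tau M^2\big(1+2(L+8\gamma M)t\big)\le2\tau M^2e^{2(L+8\gamma M)t}.$$
Grönwall's inequality in (11) now yields $\|\Delta(t)\|^2\le4\tau^2M^2e^{(4L+20\gamma M)t}$, which is (7).

**Proof of statement 2.** By Prop. IV.2, item 1, we may take $\gamma=0$. Concavity of $h^{1/\nu}$ also means that the Jacobian of $p$ satisfies $\nabla p\succeq pp^\top/\nu$.

Let $V=\dot\phi_\alpha=F-\lambda\,(0,p)$. Both $V$ and $\lambda$ are locally Lipschitz in time. The hypothesis on $F$ gives $V\cdot\dot F\le\kappa\|V\|^2$. Where $\lambda>0$, we have $p\cdot v=\alpha$, and so, almost everywhere,
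$$V\cdot\dot V=V\cdot\dot F-\dot\lambda\,p\cdot v-\lambda\,v^\top\nabla p\,v\le\kappa\|V\|^2-\alpha\dot\lambda-\frac{\alpha^2}{\nu}\lambda.$$
The same inequality holds almost everywhere on $\{\lambda=0\}$, because $\dot\lambda=0$ almost everywhere on that set. Thus $E=\|V\|^2+2\alpha\lambda$ satisfies
$$\dot E\le2\kappa E-\frac{2\alpha^2}{\nu}\lambda,$$
and $E(0)\le\|F(\phi(0))\|^2$ by (5). In particular, $\phi_\alpha$ exists for all $t\geq0$.

By (9) and (10), $\frac{d}{dt}\|\Delta\|^2\le2\kappa\|\Delta\|^2+2\nu\lambda$. The terms in $\lambda$ cancel in the combination
$$\frac{d}{dt}\big(\|\Delta\|^2+\tau^2E\big)\le2\kappa\big(\|\Delta\|^2+\tau^2E\big).$$
This proves (8) as long as $\phi$ exists. The bound also rules out finite escape of $\phi$. ∎

### E. Proofs of Props. IV.2 and IV.3

*Proof of Prop. IV.2.* For item 1, concavity gives
$$0\le h(y)^{1/\nu}\le h(x)^{1/\nu}\Big(1-\frac{p(x)\cdot(y-x)}{\nu}\Big),$$
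which is (B). The two special cases follow from concavity and monotonicity of the geometric mean, and from Minkowski's determinant inequality.

For item 2, let $\varphi(s)=h(x+s(y-x))$, so that $p(x)\cdot(y-x)=-\varphi'(0)/\varphi(0)$. We may assume that $\varphi'(0)<0$. Quasiconcavity then gives $0\le\varphi\le\varphi(0)$ on $[0,1]$. Markov's inequality states that a polynomial $\psi$ of degree at most $d$ satisfies $\max|\psi'|\le2d^2\max|\psi|$ on $[0,1]$. Taking $\psi=\varphi-\varphi(0)/2$ gives $|\varphi'(0)|\le d^2\varphi(0)$.

For item 3, Taylor's formula and $h_j(y)\ge0$ give a constant $\ell$ such that
$$-\nabla h_j(x)\cdot(y-x)\le h_j(x)+\ell\|y-x\|^2\qquad(x,y\in\mathcal S).$$
Divide by $h_j(x)$ and sum over $j$. With $\Sigma=\sum_j1/h_j$, we obtain
$$p(x)\cdot(y-x)\le k+\ell\,\Sigma(x)\|y-x\|^2.$$
We claim that $\Sigma\le C(1+\|p\|)$ on $\Omega$. Otherwise, along a sequence converging to some $x\in\partial\mathcal S$, we would have $\Sigma\to\infty$ and $p/\Sigma\to0$. A limit of the weights $1/(h_j\Sigma)$ would then express $0$ as a convex combination of the gradients $\nabla h_j(x)$ with $h_j(x)=0$, contrary to the hypothesis. Hence (B) holds with $\gamma=\ell C$ and $\nu=k+\ell C(\operatorname{diam}\mathcal S)^2$. ∎

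*Proof of Prop. IV.3.* Let $\gamma$ be as in (1). For $s>0$, define
$$\omega(s)=\sup\Big\{\frac{p(x)}{\|p(x)\|}\cdot(y-x)-\gamma\|y-x\|^2:\ x\in\Omega,\ y\in\mathcal S,\ \|p(x)\|\ge\frac1s\Big\},$$
with $\sup\emptyset=0$. This function is nonnegative, bounded and globally subanalytic.

If $x_i\to x$ and $\|p(x_i)\|\to\infty$, every cluster point of $p(x_i)/\|p(x_i)\|$ lies in $N_h(x)$, which equals $N_{\mathcal S}(x)$ by Thm. IV.1. Compactness and (1) therefore give $\omega(0^+)=0$. By (F3) and boundedness, there are $C_0,\theta>0$ with $\omega(s)\le C_0s^{2\theta}$ for all $s>0$.

Whenever $r\ne0$, we have $\alpha=p\cdot v\le M\|p\|$. Thus (9) gives
$$\frac12\frac{d}{dt}\|\Delta\|^2\le(L+2\gamma M)\|\Delta\|^2+MC_0\,(M/\alpha)^{2\theta},$$
and Grönwall's inequality completes the proof. ∎
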